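# Cut-Free Calculi and Polynomial-Time Decidability for Logics of Rough Concept Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the subalgebras of the complex algebras of amenable rough formal contexts are exactly the abstract Kent algebras satisfying two further inequalities. We then introduce sound, complete and cut-free sequent calculi with the subformula property for a family of varieties of Kent algebras. The family contains this variety, the three varieties for which Greco, Jipsen, Manoorkar, Palmigiano and Tzimoulis gave calculi, and the strict IA3 variety, which their method does not cover. For each variety in the family, consequence from finitely many assumptions is decidable in polynomial time, and countermodels exist on formal contexts of polynomial size.

## 1 Introduction

The present paper builds on the study of Kent's Rough Concept Analysis [2] by Greco, Jipsen, Manoorkar, Palmigiano and Tzimoulis [1]. There, the concept lattice of an *amenable* rough formal context is expanded with a strict and a lax pair of adjoint operators. These expansions are abstracted into the variety of *abstract Kent algebras*, with subvarieties aKa5′, K-IA3$_\ell$ and K-IA3$_s$ modelled on the rough algebras of [3]. The main result of [1] gives sound, complete and conservative calculi, with cut elimination and the subformula property, for abstract Kent algebras, aKa5′ and K-IA3$_\ell$. The variety K-IA3$_s$ is left out because its axiom is not analytic inductive. Completeness for the contexts themselves is not proved, and a complete axiomatization of their logic is named as a goal in [4, Section 5.7]. The labelled calculus of [5] for these contexts rests on axioms for the strict box and for a negative modality, which we do not consider.

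On the algebraic side, we show that the logic of abstract Kent algebras is incomplete for amenable contexts, and that two more axioms make it complete (Theorem 1). We also observe that aKa5′ and K-IA3$_\ell$ are degenerate, since both force the lax operators to be the identity. The subvariety omitted in [1] is thus the only one of the three in which these operators play a role.

On the proof-theoretic side, we extend the main result of [1] to K-IA3$_s$, to the logic of amenable contexts, and to their combinations with axioms of a simple shape. We strengthen its conclusion by allowing assumptions, and by adding polynomial-time decidability and countermodels on polynomial-size contexts (Theorem 2). Neither new logic can be obtained by structural rules in the usual display connectives (Proposition 2). We therefore add structural connectives that have no display rules.

The closest general results are the following. Semantic cut elimination for analytic lattice-based logics, and the finite model property for some of them, are proved in [7] by extending the residuated frames of [8]. Our completeness proof adapts this technique. Our non-analytic axioms are inductive, so they fall within the scope of the inception calculi of [6], where cut elimination is obtained using higher-level rules. Our calculi use only ordinary rules, and we obtain decidability and complexity bounds as well. Polynomial-time procedures are known for lattices, by a saturation method going back to Skolem [10, 11], and for ABox consistency in the basic nondistributive description logic [9]. We also use saturation. The new difficulty is that strict IA3 generates infinitely many inequivalent structures from one formula; Lemmas 5 and 6 deal with this.

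## 2 Preliminaries

We follow [1] and [12]. For $T\subseteq U\times V$, $U'\subseteq U$ and $V'\subseteq V$, put
$$T^{(0)}[V']=\{u\mid uTv\text{ for all }v\in V'\},\qquad T^{(1)}[U']=\{v\mid uTv\text{ for all }u\in U'\}.$$
In a *formal context* $\mathbb P=(A,X,I)$, with $I\subseteq A\times X$, write $B^\uparrow=I^{(1)}[B]$ and $Y^\downarrow=I^{(0)}[Y]$. Sets of these forms are *stable*, and they are closed under intersections. An element $c$ of the concept lattice $\mathbb P^+$ has extension $[\![c]\!]$ and intension $(\![c]\!)$.

An object $a$ and a feature $x$ generate the concepts $\overline a=(a^{\uparrow\downarrow},a^\uparrow)$ and $\underline x=(x^\downarrow,x^{\downarrow\uparrow})$, and $\overline a\le\underline x$ iff $aIx$. Every concept is the join of the $\overline a$ below it and the meet of the $\underline x$ above it.

We write $\Box,\Diamond$ for the strict operators $\Box_s,\Diamond_s$ of [1], and $\blacksquare,\blacklozenge$ for the lax operators $\Box_\ell,\Diamond_\ell$.

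**Definition 1** ([1]). An *abstract Kent algebra* (aKa) is a bounded lattice with adjoint pairs $\Diamond\dashv\Box$ and $\blacklozenge\dashv\blacksquare$ such that
$$a\le\Diamond a,\qquad\Diamond\Diamond a\le\Diamond a,\qquad\blacklozenge a\le a,\qquad\blacklozenge a\le\blacklozenge\blacklozenge a.\tag{1}$$

Thus $\Diamond$ is a closure operator and $\blacklozenge$ is an interior operator. By adjunction, $\Box$ is an interior operator and $\blacksquare$ is a closure operator. Reversing the order and exchanging each diamond with its box gives another aKa; we refer to this as *duality*. We abbreviate
$$\omega:=\blacksquare\bot,\qquad oa:=a\wedge\omega,\qquad ra:=a\wedge\Diamond\blacklozenge a.$$

**Lemma 1.** *In every aKa:*

1. *$\Box\Diamond a=\Diamond a$ and $\Diamond\Box a=\Box a$. Hence $\Box$ and $\Diamond$ have the same fixed points, which we call* definable.
2. *$\blacklozenge\blacksquare a=\blacklozenge a$ and $\blacksquare\blacklozenge a=\blacksquare a$. Also, $\blacklozenge a=\bot$ iff $a\le\omega$.*
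3. *If $s$ is definable, then $rs=\Diamond\blacklozenge s$ and $\blacklozenge\Diamond\blacklozenge s=\blacklozenge s$.*
4. *$\blacklozenge ra=\blacklozenge a=r\blacklozenge a$, $\;rra=ra$ and $\Diamond ra=\Diamond\blacklozenge a$.*
5. *$\blacklozenge\Diamond a\le\blacklozenge a$ holds for all $a$ iff $\blacksquare a$ is definable for all $a$.*

*Proof.* 1. From $\Diamond\Diamond a\le\Diamond a$ we get $\Diamond a\le\Box\Diamond a\le\Diamond a$. The other identity is dual.

2. From $\blacklozenge\blacksquare a\le a\le\blacksquare a$ we get $\blacklozenge\blacksquare a\le\blacklozenge a\le\blacklozenge\blacksquare a$. The second identity is dual, and the last claim is an instance of adjunction.

3. We have $\blacklozenge s\le\Diamond\blacklozenge s\le\Diamond s=s$. This gives the first identity, and applying $\blacklozenge$ gives the second. (This is Kuratowski's closure–interior argument.)

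4. Apply $\blacklozenge$ to $\blacklozenge a\le ra\le a$, and $\Diamond$ to $\blacklozenge a\le ra\le\Diamond\blacklozenge a$. The remaining identities then follow from the definition of $r$.

5. If the inequality holds, then $\blacklozenge\Diamond\blacksquare a\le\blacklozenge\blacksquare a\le a$, so $\Diamond\blacksquare a\le\blacksquare a$. Conversely, $\Diamond a\le\Diamond\blacksquare a=\blacksquare a$ gives $\blacklozenge\Diamond a\le\blacklozenge\blacksquare a=\blacklozenge a$. ∎

## 3 Motivation: two further laws of Kent's contexts

A *rough formal context* (Rfc) is a pair $\mathbb G=(\mathbb P,E)$, where $E$ is an equivalence relation on the objects of $\mathbb P$, with classes $(a)_E$. Define $aRx$ iff $(a)_E\cap x^\downarrow\neq\varnothing$, and $aSx$ iff $(a)_E\subseteq x^\downarrow$. The Rfc is *amenable* if all the sets
$$(a)_E,\quad R^{(0)}[x],\quad R^{(1)}[a],\quad S^{(0)}[x],\quad S^{(1)}[a]$$
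are stable. In that case the clauses
$$[\![\Box c]\!]=S^{(0)}[(\![c]\!)],\quad(\![\Diamond c]\!)=S^{(1)}[[\![c]\!]],\quad[\![\blacksquare c]\!]=R^{(0)}[(\![c]\!)],\quad(\![\blacklozenge c]\!)=R^{(1)}[[\![c]\!]]$$
expand $\mathbb P^+$ to an aKa $\mathbb G^+$ [1, Section 4].

**Lemma 2.** *If $\mathbb G$ is amenable, then $\mathbb G^+$ satisfies*
$$\blacklozenge\Diamond c\le\blacklozenge c,\tag{C1}$$
$$c\le(c\wedge\blacksquare\bot)\vee(c\wedge\Diamond\blacklozenge c).\tag{C2}$$

*Proof.* We have $[\![\Box c]\!]=\{a\mid(a)_E\subseteq[\![c]\!]\}$. So a concept is definable iff its extension is a union of classes. Each $R^{(0)}[x]$ is such a union, hence so is $[\![\blacksquare c]\!]$. Now (C1) follows from Lemma 1.5.

For (C2), let $a\in[\![c]\!]$. If $\blacklozenge\overline a$ has empty extension, then $\blacklozenge\overline a=\bot$, and so $\overline a\le c\wedge\omega$. Otherwise take $b\in[\![\blacklozenge\overline a]\!]$. Since $(a)_E$ is stable, $b\in a^{\uparrow\downarrow}\subseteq(a)_E$. The extension of $\Diamond\blacklozenge\overline a$ is a union of classes and contains $b$, so it contains $a$. Hence $\overline a\le c\wedge\Diamond\blacklozenge c$. ∎

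These laws do not follow from Definition 1. Let $\mathbf 3$ be the chain $0<\frac12<1$, with $0$ and $1$ definable, $\Box\frac12=0$ and $\Diamond\frac12=1$. Taking the lax operators to be the identity gives an aKa refuting (C1). The second example in Proposition 2 below satisfies (C1) and refutes (C2).

## 4 Varieties of Kent algebras

**Definition 2.** An aKa is *concrete* if it satisfies (C1) and (C2). The variety of concrete aKas is denoted $\mathsf{CKA}$.

We recall the subvarieties introduced in [1]:

- aKa5′ is defined by $\blacklozenge a\le\Box\blacklozenge a$, $\;\Diamond\blacksquare a\le\blacksquare a$, $\;\Box a\le\blacklozenge\Box a$ and $\blacksquare\Diamond a\le\Diamond a$.
- K-IA3$_\ell$ is defined by requiring that $\blacksquare a\le\blacksquare b$ and $\blacklozenge a\le\blacklozenge b$ imply $a\le b$.
- K-IA3$_s$ is defined by requiring that $\Box a\le\Box b$ and $\Diamond a\le\Diamond b$ imply $a\le b$.

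The last condition is self-dual, and can be rewritten as
$$\Box a\le b\ \text{ and }\ a\le\Diamond b\quad\text{imply}\quad a\le b.\tag{IA3}$$
It is equivalent to the inequality $a\wedge\Diamond b\le\Box a\vee b$, given in [1]. Indeed, the two sides of this inequality satisfy the premises of (IA3). Conversely, under those premises the inequality reads $a\le b$.

**Definition 3.** A *diamond inequality* has the form $wa\le w_1a\vee\dots\vee w_ka$, where $k\ge0$ and $w,w_1,\dots,w_k$ are possibly empty words in $\Diamond,\blacklozenge$. A *standard variety* is a variety of aKas given by a list consisting of:

- finitely many diamond inequalities;
- optionally, (IA3);
- optionally, both (C1) and (C2).

We regard the list as part of the data. The variety is *determined* if the list contains (IA3), and *concrete* if it contains (C1) and (C2).

The inequalities (1) and (C1) are diamond inequalities. The variety of all aKas, K-IA3$_s$ and $\mathsf{CKA}$ are standard by definition. So are the other two varieties of [1]:

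**Proposition 1.** *Among aKas, K-IA3$_\ell$ is defined by $a\le\blacklozenge a$, and aKa5′ is defined by $a\le\blacklozenge a$ and $\Diamond a\le a$.*

*Proof.* Since $\blacksquare a=\blacksquare\blacklozenge a$ and $\blacklozenge a=\blacklozenge\blacklozenge a$, every K-IA3$_\ell$ satisfies $a\le\blacklozenge a$. In an aKa5′, the first axiom makes $\blacklozenge a$ definable, and then the fourth gives
$$a\le\blacksquare\blacklozenge a=\blacksquare\Diamond\blacklozenge a\le\Diamond\blacklozenge a=\blacklozenge a.$$
So $a=\blacklozenge a$, and this element is definable. Conversely, $a\le\blacklozenge a$ makes both lax operators the identity, and $\Diamond a\le a$ does the same for the strict ones. ∎

Consider a structural rule written with diamonds in precedent position, boxes in succedent position, and constants. By adjunction, it expresses a quasi-inequality without boxes. The next result shows that such rules do not suffice for the new varieties, whichever axiomatization one starts from.

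**Proposition 2.** *None of K-IA3$_s$, $\mathsf{CKA}$ and their intersection is definable, among aKas, by quasi-inequalities in which $\Box$ and $\blacksquare$ do not occur.*

*Proof.* Let $D$ be a bounded sublattice of a finite aKa $\mathbb A$, closed under both diamonds. The restricted diamonds preserve finite joins, so they have right adjoints on $D$. Thus $D$ is an aKa, and it inherits every box-free quasi-inequality of $\mathbb A$. We give two examples in which $\mathbb A$ is concrete and satisfies (IA3).

First, let $\mathbb A=\mathbf 3\times\mathbf 3$, with $\blacklozenge$ constantly $\bot$ and $\blacksquare$ constantly $\top$. Put $x=(1,\frac12)$, $y=(\frac12,1)$ and $D=\{\bot,x\wedge y,x,y,\top\}$. In $D$ we have $\Box x=\bot$ and $\Diamond y=\top$, but $x\not\le y$. So (IA3) fails.

Second, let $\mathbb A=\{0,1\}^2$, with the strict operators the identity, $\blacklozenge(a,b)=(a,0)$ and $\blacksquare(a,b)=(a,1)$. Put $D=\{\bot,(1,0),\top\}$. In $D$ we have $\omega=\bot$ and $r\top=(1,0)$. So (C2) fails at $\top$. ∎

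## 5 Representation of concrete Kent algebras

**Theorem 1.** *An aKa $\mathbb A$ is concrete iff it embeds into $\mathbb G^+$ for some amenable Rfc $\mathbb G$. If $\mathbb A$ is concrete and has a join-dense subset of finite size $p$ and a meet-dense subset of finite size $q$, then $\mathbb G$ can be chosen with at most $20p$ objects and $8(q+1)(4p+1)$ features.*

*Proof.* One direction is Lemma 2. For the other, let $\mathbb A$ be concrete, with $J$ join-dense and $M$ meet-dense (for instance $J=M=\mathbb A$). Put
$$U=\{oj,\ \Diamond oj,\ rj,\ \blacklozenge j,\ \Diamond\blacklozenge j\mid j\in J\}\setminus\{\bot\},$$
$$V=\{m,\ \Box m,\ \blacksquare m,\ \blacksquare\Box m\mid m\in M\cup\{\bot\}\}.$$
The set $U$ is join-dense by (C2), and closed under $\Diamond$ by Lemma 1.4. The set $V$ is meet-dense, and closed under both boxes by Lemma 1.5. Call $u\in U$ *null* if $\blacklozenge u=\bot$. We need two facts.

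(a) *If $\Diamond u=\Diamond u'$, then $\blacklozenge u=\blacklozenge u'$.* This holds because (C1) gives $\blacklozenge\Diamond=\blacklozenge$.

(b) *If $u\in U$ is not null, then $\blacklozenge u\in U$ and $\Diamond\blacklozenge u=\Diamond u$.* Indeed, $\blacklozenge$ sends $oj$ and $\Diamond oj$ to $\bot$. So $u$ is $rj$, $\blacklozenge j$ or $\Diamond\blacklozenge j$ for some $j$. In each case $\blacklozenge u=\blacklozenge j$ and $\Diamond u=\Diamond\blacklozenge j$.

*The context.* Let $A=U\times\{0,1\}\times\{0,1\}$, and put
$$(u,i,l)\,E\,(u',i',l')\quad\text{iff}\quad\Diamond u=\Diamond u'\text{ and }i=i'.$$
The second coordinate duplicates each class, and the third duplicates each object within its class. For $a\in\mathbb A$ and $k\in\{0,1\}$, let
$$h(a)=\{(u,i,l)\in A\mid u\le a\},\qquad D_k=\{(u,i,k)\in A\mid u\text{ is null}\}.$$
The features are the triples $(m,C,k)$ such that $m\in V$, $C$ is an $E$-class or $\varnothing$, and $k\in\{0,1\}$. Incidence is defined by
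$$(m,C,k)^\downarrow=h(m)\cup C\cup D_k.$$
In the finite case $|U|\le5p$, $|V|\le4(q+1)$, and there are at most $4p$ classes. This gives the stated bounds.

*Amenability.* Since $D_0\cap D_1=\varnothing$, each set $h(m)\cup C$ with $m\in V$ is the intersection of two feature extensions, and so is stable. Taking $m=\bot$ shows that the classes are stable. We claim that, for $x=(m,C,k)$,
$$S^{(0)}[x]=h(\Box m)\cup C,\qquad R^{(0)}[x]=h(\blacksquare m)\cup C.\tag{2}$$
All four sets contain $C$, so consider $\alpha=(u,i,l)\notin C$. Its class is disjoint from $C$.

If $\alpha Sx$, then the equivalent object $(\Diamond u,i,1-k)$ lies in $h(m)$, so $\Diamond u\le m$. Conversely, if $\Diamond u\le m$, the whole class of $\alpha$ lies in $h(m)$. Thus $\alpha Sx$ iff $u\le\Box m$.

If $u$ is null, then the class of $\alpha$ meets $D_k$, and also $u\le\omega\le\blacksquare m$. If $u$ is not null, then by (a) the class misses $D_k$, and all its first coordinates are above $\blacklozenge u$. By (b) it contains $(\blacklozenge u,i,l)$. So it meets $x^\downarrow$ iff $\blacklozenge u\le m$, that is, iff $u\le\blacksquare m$. This proves (2).

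Since $V$ is closed under the boxes, the sets in (2) are stable. So is $S^{(1)}[\alpha]=((\alpha)_E)^\uparrow$. Finally, by (2), $R^{(1)}[(u,i,l)]$ is the set of all features if $u$ is null, and is $(\blacklozenge u,i,l)^\uparrow$ otherwise. Hence $\mathbb G$ is amenable.

*The embedding.* For every $a\in\mathbb A$ and every feature $(m,C,k)$,
$$a\le m\quad\text{iff}\quad h(a)\subseteq h(m)\cup C\quad\text{iff}\quad h(a)\subseteq h(m)\cup C\cup D_k.\tag{3}$$
The forward implications are clear. If $a\not\le m$, choose $u\in U$ with $u\le a$ and $u\not\le m$. Then choose $i$ with $(u,i,1-k)\notin C$. This object refutes the last inclusion.

The set $h(a)=\bigcap\{h(m)\mid a\le m\in V\}$ is stable. Let $e(a)$ be the concept with this extension. By (3), its intension is $\{(m,C,k)\mid a\le m\}$. The extensions show that $e$ preserves $\wedge$ and $\top$, and the intensions show that it preserves $\vee$ and $\bot$. It is injective because $U$ is join-dense. For $(f,g)\in\{(\Diamond,\Box),(\blacklozenge,\blacksquare)\}$, equations (2) and (3) give
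$$[\![g\,e(a)]\!]=\bigcap_{a\le m\in V}h(gm)=\{(u,i,l)\mid fu\le a\}=h(ga),$$
$$(\![f\,e(a)]\!)=\{(m,C,k)\mid a\le gm\}=(\![e(fa)]\!).$$
So $e$ preserves the four modal operators. ∎

## 6 Calculi for the logics of standard varieties

Fix a standard variety $\mathsf K$. The calculus $\mathrm G.\mathsf K$ derives sequents $\Pi\vdash\Sigma$ in the following language:
$$\begin{aligned}
\varphi&::=p\mid\top\mid\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\blacklozenge\varphi\mid\blacksquare\varphi\\
\Pi&::=\varphi\mid\hat\Diamond\Pi\mid\hat\blacklozenge\Pi\mid\hat\Box\Pi\mid\hat o\Pi\mid\hat r\Pi\\
\Sigma&::=\varphi\mid\check\Box\Sigma\mid\check\blacksquare\Sigma\mid\check\Diamond\Sigma
\end{aligned}$$
The connectives $\hat\Box,\check\Diamond$ are present only if $\mathsf K$ is determined, and $\hat o,\hat r$ only if $\mathsf K$ is concrete. A structure is evaluated in an aKa by erasing its accents. Cut is not a rule of the calculus.

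- Identity and lattice rules. The axioms are $p\vdash p$, $\;\Pi\vdash\top$ and $\bot\vdash\Sigma$. The rules, for $i\in\{1,2\}$, are
$$\frac{\varphi_i\vdash\Sigma}{\varphi_1\wedge\varphi_2\vdash\Sigma}\qquad\frac{\Pi\vdash\varphi_1\quad\Pi\vdash\varphi_2}{\Pi\vdash\varphi_1\wedge\varphi_2}\qquad\frac{\varphi_1\vdash\Sigma\quad\varphi_2\vdash\Sigma}{\varphi_1\vee\varphi_2\vdash\Sigma}\qquad\frac{\Pi\vdash\varphi_i}{\Pi\vdash\varphi_1\vee\varphi_2}$$

- Display and modal rules, for $(f,g)\in\{(\Diamond,\Box),(\blacklozenge,\blacksquare)\}$:
$$\frac{\hat f\Pi\vdash\Sigma}{\Pi\vdash\check g\Sigma}\qquad\frac{\Pi\vdash\check g\Sigma}{\hat f\Pi\vdash\Sigma}\qquad\frac{\hat f\varphi\vdash\Sigma}{f\varphi\vdash\Sigma}\qquad\frac{\Pi\vdash\varphi}{\hat f\Pi\vdash f\varphi}\qquad\frac{\varphi\vdash\Sigma}{g\varphi\vdash\check g\Sigma}\qquad\frac{\Pi\vdash\check g\varphi}{\Pi\vdash g\varphi}$$

- For each diamond inequality $wa\le w_1a\vee\dots\vee w_ka$ in (1) or in the list of $\mathsf K$, including (C1) if present:
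$$\frac{\hat w_1\Pi\vdash\Sigma\quad\cdots\quad\hat w_k\Pi\vdash\Sigma}{\hat w\Pi\vdash\Sigma}$$

- If $\mathsf K$ is determined:
$$\frac{\Pi\vdash\Sigma}{\hat\Diamond\hat\Box\Pi\vdash\Sigma}\qquad\frac{\Pi\vdash\Sigma}{\Pi\vdash\check\Box\check\Diamond\Sigma}\qquad\frac{\hat\Box\Pi\vdash\Sigma\quad\Pi\vdash\check\Diamond\Sigma}{\Pi\vdash\Sigma}\,(\mathit{ia3})$$

- If $\mathsf K$ is concrete, the axiom $\hat\blacklozenge\hat o\Pi\vdash\Sigma$ and the rules
$$\frac{\Pi\vdash\Sigma}{\hat o\Pi\vdash\Sigma}\qquad\frac{\Pi\vdash\Sigma}{\hat r\Pi\vdash\Sigma}\qquad\frac{\hat\Diamond\hat\blacklozenge\Pi\vdash\Sigma}{\hat r\Pi\vdash\Sigma}\qquad\frac{\hat o\Pi\vdash\Sigma\quad\hat r\Pi\vdash\Sigma}{\Pi\vdash\Sigma}\,(\mathit{split})$$

Let $\Gamma$ be a finite set of sequents between formulas. The calculus $\mathrm G.\mathsf K[\Gamma]$ has, for each $(\varphi\vdash\psi)\in\Gamma$, the further rule
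$$\frac{\Pi\vdash\varphi\quad\psi\vdash\Sigma}{\Pi\vdash\Sigma}.$$
A *model* is an algebra in $\mathsf K$ with a valuation $v$ satisfying $\Gamma$, where $\vdash$ is read as $\le$. We write $\Gamma\models_{\mathsf K}\Pi\vdash\Sigma$ if $v(\Pi)\le v(\Sigma)$ in every model. Let $\mathrm H.\mathsf K$ be the axiomatic logic of $\mathsf K$: lattice logic with transitivity, the adjunction and monotonicity rules, and the defining inequalities as axiom schemes.

**Theorem 2.** *Let $\mathsf K$ be a standard variety and $\Gamma$ a finite set of sequents between formulas.*

1. *A sequent $\Pi\vdash\Sigma$ is derivable in $\mathrm G.\mathsf K[\Gamma]$ iff $\Gamma\models_{\mathsf K}\Pi\vdash\Sigma$.*
2. *$\mathrm G.\mathsf K[\Gamma]$ is conservative over $\mathrm H.\mathsf K$ with assumptions $\Gamma$, and cut is admissible in it. Every formula in a derivation is a subformula of the end sequent or of a member of $\Gamma$.*
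3. *Suppose that $\Gamma\not\models_{\mathsf K}\varphi\vdash\psi$, and let $n$ be the number of subformulas of $\Gamma,\varphi,\psi$. Then there is a countermodel on the concept lattice of a context with $O(n^2)$ objects and features. If $\mathsf K$ is not determined, $O(n)$ objects and features suffice.*
4. *For fixed $\mathsf K$, whether $\Gamma\models_{\mathsf K}\varphi\vdash\psi$ is decidable in time polynomial in the size of $\Gamma,\varphi,\psi$. This problem is P-complete if $\mathsf K$ contains a nontrivial algebra.*

The proof is in the appendix. By Proposition 1, the theorem covers all four varieties defined in [1].

**Corollary 1.** *For finite $\Gamma$, a sequent $\varphi\vdash\psi$ follows from $\Gamma$ on all amenable Rfc's iff it is derivable in $\mathrm G.\mathsf{CKA}[\Gamma]$. This is decidable in polynomial time. If it fails, there is a countermodel on an amenable Rfc with $O(n)$ objects and $O(n^2)$ features, with $n$ as above.*

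*Proof.* By Theorem 1, consequence on amenable Rfc's coincides with $\models_{\mathsf{CKA}}$. Apply Theorem 2. Since $\mathsf{CKA}$ is not determined, the countermodel in item 3 has join-dense and meet-dense subsets of size $O(n)$. Theorem 1 now gives the bounds. ∎

## References

[1] G. Greco, P. Jipsen, K. Manoorkar, A. Palmigiano, A. Tzimoulis. Logics for rough concept analysis. arXiv:1811.07149, 2018.

[2] R. E. Kent. Rough concept analysis: a synthesis of rough sets and formal concept analysis. *Fundamenta Informaticae* 27, 1996.

[3] A. Saha, J. Sen, M. K. Chakraborty. Algebraic structures in the vicinity of pre-rough algebra and their logics. *Information Sciences* 282, 2014.

[4] W. Conradie, S. Frittella, K. Manoorkar, S. Nazari, A. Palmigiano, A. Tzimoulis, N. M. Wijnberg. Rough concepts. arXiv:1907.00359, 2019.

[5] I. van der Berg, A. De Domenico, G. Greco, K. B. Manoorkar, A. Palmigiano, M. Panettiere. Labelled calculi for the logics of rough concepts. arXiv:2401.10143, 2024.

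[6] A. De Domenico, G. Greco, A. Palmigiano. Inception display calculi. arXiv:2605.17175, 2026.

[7] G. Greco, P. Jipsen, F. Liang, A. Palmigiano, A. Tzimoulis. Algebraic proof theory for LE-logics. arXiv:1808.04642, 2018.

[8] N. Galatos, P. Jipsen. Residuated frames with applications to decidability. *Transactions of the AMS* 365, 2013.

[9] I. van der Berg, A. De Domenico, G. Greco, K. B. Manoorkar, A. Palmigiano, M. Panettiere. Non-distributive description logic. arXiv:2307.09561, 2023.

[10] S. S. Cosmadakis. The word and generator problems for lattices. *Information and Computation* 77, 1988.

[11] S. Burris. Polynomial time uniform word problems. *Mathematical Logic Quarterly* 41, 1995.

[12] B. Ganter, R. Wille. *Formal Concept Analysis: Mathematical Foundations*. Springer, 1999.

## A Properties

Fix $\mathsf K$ and $\Gamma$ as in Theorem 2. Let $F$ be the set of subformulas of $\Gamma$ and of the sequent under consideration, and let $n=|F|$.

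### A.1 Soundness

A *domain* is a pair of sets $(J,M)$ equipped with:

- a unary operation on $J$ for each left structural connective of $\mathrm G.\mathsf K$;
- a unary operation on $M$ for each right structural connective;
- elements $\varphi^J\in J$ and $\varphi^M\in M$ for each $\varphi\in F$.

Structures over $F$ then have values $\Pi^J$ and $\Sigma^M$. A relation ${\vdash}\subseteq J\times M$ is *closed* if it satisfies all axioms and rules of $\mathrm G.\mathsf K[\Gamma]$, with $\Pi$ ranging over $J$, $\Sigma$ over $M$, and formulas restricted to $F$.

An *interpretation* of a domain in a model $(\mathbb A,v)$ consists of maps $\iota$ from $J$ and from $M$ to $\mathbb A$ which commute with the operations and send $\varphi^J$ and $\varphi^M$ to $v(\varphi)$.

**Lemma 3.** *For every interpretation $\iota$, the relation $\{(j,m)\mid\iota j\le\iota m\}$ is closed.*

*Proof.* Each rule holds in a model when arbitrary elements replace $\Pi$ and $\Sigma$. This is immediate for the lattice, display, modal and diamond rules. The rules for $\Gamma$ hold by transitivity. The rules for determined varieties hold by $\Diamond\Box a\le a\le\Box\Diamond a$ and (IA3). The rules for concrete varieties hold by $\blacklozenge\omega=\bot$, the definitions of $o$ and $r$, and (C2). ∎

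Applied to the domain of all structures over $F$, the lemma gives soundness.

### A.2 Completeness

**Lemma 4.** *Let $\vdash$ be a closed relation on a domain $(J,M)$. The concept lattice of $(J,M,\vdash)$ carries a model in which, for all structures over $F$, $v(\Pi)\le v(\Sigma)$ implies $\Pi^J\vdash\Sigma^M$.*

*Proof.* *The operators.* For each of the two pairs $(f,g)$, define
$$fc=\bigvee\{\overline{\hat fj}\mid\overline j\le c\},\qquad gd=\bigwedge\{\underline{\check gm}\mid d\le\underline m\}.$$
Then $fc\le d$ says that $\hat fj\vdash m$ whenever $\overline j\le c$ and $d\le\underline m$. Likewise, $c\le gd$ says that $j\vdash\check gm$ for the same $j,m$. By the display rules, $f\dashv g$.

If $\overline{j'}\le\overline j$ and $\hat fj\vdash m$, then $j\vdash\check gm$, so $j'\vdash\check gm$, so $\hat fj'\vdash m$. This and the dual argument give
$$f\,\overline j=\overline{\hat fj},\qquad g\,\underline m=\underline{\check gm}.\tag{4}$$

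*Diamond inequalities.* By (4), the rule for a diamond inequality makes it true at every $\overline j$. Both sides preserve arbitrary joins, so it is true at every concept. In particular, we have an aKa.

*The condition (IA3).* Let $\mathsf K$ be determined. The first two rules for this case and (4) give $\Diamond\overline{\hat\Box j}\le\overline j$ and $\underline m\le\Box\underline{\check\Diamond m}$. By adjunction,
$$\overline{\hat\Box j}\le\Box\overline j,\qquad\Diamond\underline m\le\underline{\check\Diamond m}.\tag{5}$$
Suppose $\Box c\le d$ and $c\le\Diamond d$, and take $\overline j\le c$ and $d\le\underline m$. By (5), $\overline{\hat\Box j}\le\Box c\le\underline m$ and $\overline j\le\Diamond d\le\underline{\check\Diamond m}$. The rule (*ia3*) yields $j\vdash m$. Hence $c\le d$.

*The condition (C2).* Let $\mathsf K$ be concrete. The axiom for this case gives $\blacklozenge\overline{\hat oj}=\bot$, so $\overline{\hat oj}\le\omega$. With the three unary rules and (4), we obtain
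$$\overline{\hat oj}\le o\,\overline j,\qquad\overline{\hat rj}\le r\,\overline j.\tag{6}$$
If $\overline j\le c$, then (*split*) gives $\overline j\le\overline{\hat oj}\vee\overline{\hat rj}\le oc\vee rc$. So (C2) holds, and the algebra belongs to $\mathsf K$.

*The valuation.* Put $v(p)=\overline{p^J}$ for $p\in F$, and choose the other values arbitrarily. We prove by induction on $\varphi\in F$ that
$$\overline{\varphi^J}\le v(\varphi)\le\underline{\varphi^M}.\tag{7}$$
For variables and constants, this follows from the axioms. For $\varphi=\varphi_1\wedge\varphi_2$, the rules for $\wedge$ and the induction hypothesis give
$$\overline{\varphi^J}\le\overline{\varphi_1^J}\wedge\overline{\varphi_2^J}\le v(\varphi)\le\underline{\varphi_1^M}\wedge\underline{\varphi_2^M}\le\underline{\varphi^M}.$$
For $\varphi=f\chi$ with $f$ a diamond, we have
$$\overline{\varphi^J}\le f\,\overline{\chi^J}\le v(\varphi)\le f\,\underline{\chi^M}\le\underline{\varphi^M}.$$
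Here the first step uses the left rule for $f$ and (4). The last uses the right rule and the definition of $f$. The cases of $\vee$ and the boxes are dual.

For $(\varphi\vdash\psi)\in\Gamma$, the corresponding rule says that $\underline{\varphi^M}\le\overline{\psi^J}$. So $v$ satisfies $\Gamma$, by (7). Finally, (4)–(7) and monotonicity give $\overline{\Pi^J}\le v(\Pi)$ and $v(\Sigma)\le\underline{\Sigma^M}$ by induction on structures. The lemma follows. ∎

Derivability in $\mathrm G.\mathsf K[\Gamma]$ is a closed relation on the domain of all structures over $F$. By Lemma 4, a sequent true in every model is derivable. This proves Theorem 2.1.

### A.3 Conservativity, cut elimination and subformula property

By the Lindenbaum–Tarski construction, derivability from $\Gamma$ in $\mathrm H.\mathsf K$ coincides with $\models_{\mathsf K}$. Hence conservativity follows from Theorem 2.1.

If $\Pi\vdash\varphi$ and $\varphi\vdash\Sigma$ are derivable, then $\Pi\vdash\Sigma$ is true in every model, and so is derivable. Thus cut is admissible.

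In each rule, every formula in a premise is a subformula of the conclusion or of a member of $\Gamma$. This proves Theorem 2.2.

### A.4 Small countermodels and decidability

We now build a domain of polynomial size. For $N\in\mathbb N\cup\{\infty\}$, let $J_N$ consist of the following *names*:

- the *roots* $\varphi$, $\hat\blacklozenge\varphi$ and $\hat r\varphi$, for $\varphi\in F$;
- the structures $\sigma_i$, $\hat\blacklozenge\sigma_i$ and $\hat\Diamond\hat\blacklozenge\sigma_i$, for each seed $\sigma$ and natural number $i\le N$, where a *seed* is $\hat\Diamond\rho$ or $\hat\Box\rho$ for a root $\rho$, and $\sigma_i=(\hat\Box\hat\blacklozenge)^i\sigma$;
- the structures $\hat oz$, $\hat\Diamond\hat oz$ and $\hat\Box\hat oz$, for each name $z$ in the first two items, and a symbol $0$, which is evaluated as $\bot$.

The operations on $J_N$ are given by the table below. For finite $N$, read $\sigma_{N+1}$ as $\sigma_N$.

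| name $j$ | $\hat\Diamond$ | $\hat\Box$ | $\hat\blacklozenge$ | $\hat r$ | $\hat o$ |
|---|---|---|---|---|---|
| $\varphi$ or $\hat r\varphi$ | $\hat\Diamond j$ | $\hat\Box j$ | $\hat\blacklozenge\varphi$ | $\hat r\varphi$ | $\hat oj$ |
| $\hat\blacklozenge\varphi$ | $\hat\Diamond j$ | $\hat\Box j$ | $j$ | $j$ | $\hat oj$ |
| $\sigma_i$ | $j$ | $j$ | $\hat\blacklozenge\sigma_i$ | $\hat\Diamond\hat\blacklozenge\sigma_i$ | $\hat oj$ |
| $\hat\blacklozenge\sigma_i$ | $\hat\Diamond\hat\blacklozenge\sigma_i$ | $\sigma_{i+1}$ | $j$ | $j$ | $\hat oj$ |
| $\hat\Diamond\hat\blacklozenge\sigma_i$ | $j$ | $j$ | $\hat\blacklozenge\sigma_i$ | $j$ | $\hat oj$ |
| $\hat oz$ | $\hat\Diamond\hat oz$ | $\hat\Box\hat oz$ | $0$ | $0$ | $j$ |
| $\hat\Diamond\hat oz$, $\hat\Box\hat oz$ or $0$ | $j$ | $j$ | $0$ | $0$ | $j$ |

We omit all names and operations involving connectives absent from $\mathrm G.\mathsf K$, and we omit $0$ unless $\mathsf K$ is concrete.

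The set $M_N$ and its operations are defined dually, with no counterparts of $\hat o$, $\hat r$ or $0$. It has the $2n$ roots $\varphi$ and $\check\blacksquare\varphi$, and at most $4n$ seeds $\tau$. Its other names are $\tau_k=(\check\Diamond\check\blacksquare)^k\tau$, $\;\check\blacksquare\tau_k$ and $\check\Box\check\blacksquare\tau_k$, for $k\le N$. For finite $N$, both $J_N$ and $M_N$ have $O(n(N+1))$ elements.

Apart from the truncation at $N$, every table entry is correct in every model. The first two rows follow from Lemma 1.4. The next three follow from Lemmas 1.1, 1.3 and 1.4, since $v(\sigma_i)$ is definable. The last two occur only for concrete $\mathsf K$. There $\omega$ is definable by Lemma 1.5, so all the values concerned lie below $\omega$, and Lemmas 1.1 and 1.2 apply.

Hence evaluation by $v$ is an interpretation of $(J_\infty,M_\infty)$ in every model. If $\mathsf K$ is not determined, this domain equals $(J_0,M_0)$. If $\mathsf K$ is determined and $N$ is finite, then $v$ interprets $(J_N,M_N)$ provided that
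$$v(\sigma_{N+1})=v(\sigma_N)\quad\text{and}\quad v(\tau_{N+1})=v(\tau_N)\quad\text{for all seeds }\sigma,\tau.\tag{8}$$

No $N$ makes (8) valid throughout K-IA3$_s$. On the chain $\{0,\dots,2d\}$, take the even numbers as the definable elements. Let $\blacklozenge$ lower each positive even number by one and fix the other elements. This gives a K-IA3$_s$ in which $\Box\blacklozenge(2i)=2i-2$ for $i>0$. We show instead that (8) can be arranged in *some* countermodel.

**Lemma 5.** *In an aKa satisfying (IA3), let $s_0,t_0$ be definable, and put $s_{i+1}=\Box\blacklozenge s_i$ and $t_{k+1}=\Diamond\blacksquare t_k$. Let*
$$T=\{t_k,\ \blacksquare t_k,\ \Box\blacksquare t_k\mid k\in\mathbb N\},\qquad T_i=\{t\in T\mid s_i\le t\}.$$
*Then $T_i\ne T_{i+1}$ for at most two values of $i$.*

*Proof.* Let $Q=\{(i,k)\mid\blacklozenge s_i\le t_k\}$. The $s_i$ decrease and the $t_k$ increase, so $Q$ is upward closed in $\mathbb N^2$. Since $s_i$ is definable and $s_{i+1}\le\blacklozenge s_i\le s_i$, we have
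$$(i,k)\in Q\iff s_i\le\blacksquare t_k\iff s_i\le\Box\blacksquare t_k,\tag{9}$$
$$s_i\le t_k\implies(i,k)\in Q\implies s_{i+1}\le t_k.\tag{10}$$

Suppose that $(i+1,k)$ and $(i,k+1)$ belong to $Q$. Then $\Box\blacklozenge s_i\le\blacksquare t_k$ and $\blacklozenge s_i\le\Diamond\blacksquare t_k$. By (IA3), $\blacklozenge s_i\le\blacksquare t_k$. Thus $\blacklozenge s_i=\blacklozenge\blacklozenge s_i\le t_k$, that is, $(i,k)\in Q$.

If $Q$ is empty, so is every $T_i$, by (9) and (10). Otherwise, let $i_0$ and $k_0$ be the least first and least second coordinates occurring in $Q$. Choose $(i_0,k_1)$ and $(i_1,k_0)$ in $Q$. By upward closure, $Q$ contains the sides $k=k_1$ and $i=i_1$ of the rectangle $[i_0,i_1]\times[k_0,k_1]$. By the previous paragraph and downward induction on $i+k$, it contains the whole rectangle. Therefore
$$Q=\{(i,k)\mid i\ge i_0,\ k\ge k_0\}.$$
By (9) and (10), $T_i$ is empty for $i<i_0$, and equals $\{t_k,\blacksquare t_k,\Box\blacksquare t_k\mid k\ge k_0\}$ for $i>i_0$. So a change can occur only at $i=i_0-1$ or $i=i_0$. ∎

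**Lemma 6.** *Let $N=10n$ if $\mathsf K$ is determined, and $N=0$ otherwise. If $\Gamma\not\models_{\mathsf K}\varphi\vdash\psi$, then $(J_N,M_N)$ has an interpretation in some countermodel.*

*Proof.* Only the determined case needs an argument. For a countermodel $(\mathbb A,v)$, put $J=v[J_\infty]$ and $M=v[M_\infty]$. The *row* of $j\in J$ is $\{m\in M\mid j\le m\}$. Given a left seed $\sigma$, write $s_i=v(\sigma_i)$. We first observe:

(∗) *The rows of $s_i$ and $s_{i+1}$ differ for at most $10n$ values of $i$.*

Indeed, these rows increase with $i$, so each of the $2n$ right roots accounts for at most one change. By Lemma 5, the names arising from each of the $4n$ right seeds account for at most two.

The pair $(J,M)$ is a domain under the operations of $\mathbb A$, and $\le$ is closed on it by Lemma 3. So Lemma 4 gives a countermodel on the concept lattice $\mathbb A'$ of $(J,M,\le)$. We claim that $\mathbb A'$ is finite.

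If $\mathsf K$ is concrete, then $\Diamond\blacksquare=\blacksquare$. Hence $v(\tau_k)=v(\tau_1)$ for all right seeds $\tau$ and all $k\ge1$, and $M$ is finite.

If $\mathsf K$ is not concrete, then by (∗) the $s_i$ have finitely many rows. The row of $s_i$ determines those of $\blacklozenge s_i$ and $\Diamond\blacklozenge s_i$, because
$$\blacklozenge s_i\le m\iff s_i\le\blacksquare m,\qquad\Diamond\blacklozenge s_i\le m\iff s_i\le\blacksquare\Box m.$$
There are finitely many roots and seeds, so there are finitely many rows in all. Every intension is an intersection of rows, which proves the claim.

Finite countermodels therefore exist. Now choose $(\mathbb A,v)$ to be a countermodel of least cardinality, and form $J$, $M$ and $\mathbb A'$ from it. Each extension in $\mathbb A'$ has the form $\{j\in J\mid j\le\bigwedge M'\}$ with $M'\subseteq M$. Hence
$$|\mathbb A|\le|\mathbb A'|\le\bigl|\{\textstyle\bigwedge M'\mid M'\subseteq M\}\bigr|\le|\mathbb A|.$$
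So $M$ is meet-dense in $\mathbb A$. The same argument with intensions shows that $J$ is join-dense.

By meet-density, elements of $J$ with equal rows are equal. So (∗) gives $s_i=s_{i+1}$ for some $i\le10n$. Since $s_{i+1}=\Box\blacklozenge s_i$, the sequence is constant from there on. This is the first half of (8).

If $\mathsf K$ is concrete, the second half was shown above. Otherwise $J_\infty$ and $M_\infty$ are dual to each other. The proof of (∗) used only the aKa laws and (IA3), so its dual holds as well. Together with the join-density of $J$, this gives the second half of (8). ∎

*Proof of Theorem 2.3 and 2.4.* Take $N$ as in Lemma 6, and let $\vdash_0$ be the least closed relation on $(J_N,M_N)$. We claim that
$$\Gamma\models_{\mathsf K}\varphi\vdash\psi\quad\text{iff}\quad\varphi\vdash_0\psi.$$
If $\varphi\nvdash_0\psi$, then Lemma 4 gives a countermodel on the concept lattice of $(J_N,M_N,\vdash_0)$. Conversely, if a countermodel exists, then Lemmas 6 and 3 give a closed relation omitting $(\varphi,\psi)$, so $\varphi\nvdash_0\psi$. This proves the claim. Item 3 follows, since $J_N$ and $M_N$ have $O(n(N+1))$ elements.

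The set $J_N\times M_N$ has $O(n^4)$ elements. An instance of a rule scheme is specified by at most one element of each of $J_N$, $M_N$ and $F\cup\Gamma$. For fixed $\mathsf K$ there are thus polynomially many instances, each computed from the table. Applying them until no new pair appears computes $\vdash_0$ in polynomial time.

For hardness, we reduce from entailment of an atom $q$ by definite propositional Horn clauses, which is P-complete. Write each clause as $p_1\wedge\dots\wedge p_k\vdash p$, with $\top$ for the empty conjunction, and let $\Gamma$ be the resulting set. If $q$ is true in the least Boolean model of the clauses, forward chaining shows that $\Gamma\models_{\mathsf K}\top\vdash q$. Otherwise, that Boolean model, read in $\{\bot,\top\}$ inside any nontrivial member of $\mathsf K$, is a countermodel. ∎
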